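\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Inference with Multiway Dependence and Heterogeneous Means, without a Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs uniformly valid confidence intervals under clustering in any number of dimensions. It assumes only that groups of observations sharing no cluster are independent and that no cluster dominates. The means are arbitrary, no latent-variable representation is imposed, and the estimator need not be asymptotically normal. Conservative variance estimation is not enough in this model: any nonnegative quadratic estimator that is efficient at Gaussian arrays, eigenvalue truncation included, gives a nominal 5\% test of size above 8\%. A correction built from one eigenvalue of the residuals restores validity. The corrected interval adapts to the unknown rate of convergence, and at balanced Gaussian arrays it is asymptotically the shortest valid interval. The proof shows that this eigenvalue controls the error of the normal approximation, and that no configuration of means can hide it.
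\end{abstract}

\section{Introduction}

Let $Y_1,\dots,Y_n$ be observations that each belong to at most $K$ clusters. These may be a firm and a year, the two members of a dyad, or an exporter, an importer and a product. Groups of observations with no cluster in common are independent. Nothing else is known about the dependence, and the means $\mu_i=\E Y_i$ are arbitrary. The goal is a confidence interval for their average $\bar\mu$.

\citet{yap2026} shows that quadratic forms cannot consistently estimate the variance of $\bar Y$ in such models. He characterizes the forms that are conservative and recommends eigenvalue truncation (ET). The purpose is a valid test, and the step from a conservative variance to a valid test uses a central limit theorem and a law of large numbers for the variance estimator. Under multiway clustering both can fail, however many clusters there are \citep{menzel2021}. The usual sufficient conditions bound the variance from below, yet the variance is exactly what cannot be estimated. This leaves open whether valid and efficient inference is possible without such conditions.

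This paper shows that it is, in three steps.

The first step, in Section~\ref{sec:limits}, determines what can be hoped for. At balanced Gaussian arrays no valid interval is asymptotically shorter than the ET interval (Proposition~\ref{prop:bound}). But the ET interval is not uniformly valid, and neither is any interval that uses a nonnegative quadratic variance estimator to match its length (Theorem~\ref{thm:quadratic}). A procedure that is both valid and efficient must leave the quadratic class.

The second step is the main result, Theorem~\ref{thm:main}. Let $\hat u$ be the residuals, and let $\Omega_{ij}=2^{c_{ij}}-1$, where $c_{ij}$ counts the clusters shared by observations $i$ and $j$. Let $\hat\kappa$ be the largest absolute eigenvalue of $\Omega\operatorname{diag}(\hat u)$. Widening an ET-type interval by a term that vanishes with $\hat\kappa$ gives uniform coverage, with a finite-sample bound on the error. The theorem holds for every $K$ and every pattern of cluster membership. The interval has the oracle order of length under equal means and nonnegative correlations. It costs nothing to first order under the usual nondegeneracy conditions, and it attains the bound of Proposition~\ref{prop:bound}.

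The third step supplies the two inequalities behind this result. Theorem~\ref{thm:normal} bounds the error of the normal approximation by a population version of $\hat\kappa$. Theorem~\ref{thm:detect} shows that whenever this population quantity is not small, the observed $\hat\kappa$ is not small either, with high probability and for all means. So the data can certify that the normal critical value is safe, even though they cannot reveal the variance. Section~\ref{sec:examples} applies the results to unbalanced and dyadic data, panels with serially correlated time effects, and regressions.

\textbf{Related literature.}
Three lines of work are relevant.

One concerns heterogeneous means. \citet{xu2024} show that the estimator of \citet{cgm2011} can be anticonservative. \citet{harshaw2026} optimize over quadratic variance bounds, and \citet{gao2025} make a network variance estimator conservative by a positive semidefinite adjustment. \citet{yap2025,yap2026} develops limit theory without a latent representation, and \citet{harrison2026} treat dyadic regressions with mean-zero scores at unknown rates. Inference in these papers rests on asymptotic normality.

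Another concerns degenerate arrays. \citet{menzel2021} proves that the law of a two-way mean cannot be estimated uniformly. \citet{ddg2025} obtain uniform size control under restrictions on the row and column effects, and they identify the difficulty caused by two weak effects, which Theorem~\ref{thm:quadratic} exploits. The closest result is that of \citet{hounyolin2026}. Their bootstrap is uniformly conservative, is exact in Gaussian regimes, and uses singular values of the residual table as a diagnostic. It applies to two-way arrays in which every cell is the same function of stationary latent shocks, with a summable expansion of the interaction. See also \citet{hlsw2026} on two-way data, and \citet{leminh2026}, who uses a diagnostic to choose between a Gaussian and a conservative test for exchangeable arrays. Eigenvalue diagnostics for non-normality go back at least to \citet{kss2020}. The idea of such a diagnostic is therefore not new. What is new here is that one works for any $K$, with arbitrary means and with no latent shocks to condition on.

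The last concerns probability. Spectral conditions for normality are known for functions of independent variables \citep{dejong1990,chatterjee2009}, as are small-ball bounds for Gaussian polynomials \citep{carbery2001,kane2017}. This paper proves analogues under dissociation alone \citep{mcginley1975}. It starts from the local form of Stein's method \citep{tikhomirov1980,bkr1989}.

\section{Framework and Intersection Sums}
\label{sec:framework}

\subsection{Statistical model and parameter}

Let $\mathcal V$ be a finite set of clusters. Observation $i$ belongs to the clusters in a known set $e_i\subseteq\mathcal V$, where $1\le|e_i|\le K$ and $K$ is fixed. Cluster $v$ has $n_v$ observations, and $\bar n=\max_v n_v$. Write
\[
Z=Y-\mu,\qquad S=\sum_iZ_i,\qquad V=\Var(S).
\]
Let $p$ be the smallest power of two with $p\ge\max\{8,K+3\}$, so $p=8$ when $K\le5$. The $L^p$ norm is $\|\cdot\|_p$ and the Euclidean norm is $|\cdot|$. Fix $\alpha\in(0,1)$, let $z$ be the $1-\alpha/2$ quantile of the standard normal distribution function $\Phi$, and put $\bar\Phi=1-\Phi$.

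\begin{assumption}[Cluster independence]\label{a:ind}
Each $Y_i$ has a finite $p$th moment. The families $(Y_i)_{i\in I}$ and $(Y_j)_{j\in J}$ are independent whenever $\bigcup_{i\in I}e_i$ and $\bigcup_{j\in J}e_j$ are disjoint.
\end{assumption}

\subsection{Intersection sums and their matrix}

For $y\in\R^n$ and $U\subseteq\mathcal V$, let $y[U]=\sum_{i:\,e_i\supseteq U}y_i$ be the sum over the intersection of the clusters in $U$. It is zero if $|U|>K$. Define four seminorms:
\begin{gather*}
s(y)^2=\sum_{|U|\text{ odd}}y[U]^2,\qquad
\omega(y)^2=\sum_{U\ne\emptyset}y[U]^2,\qquad
\ell(y)^2=\max_{v}\sum_{U\ni v}y[U]^2,\\
\kappa(y)=\|H(y)\|_{\mathrm{op}},\qquad\text{where }H(y)=\big(y[U\cup U']\big)_{U,U'\ne\emptyset}.
\end{gather*}
The estimator of \citet{cgm2011} is $\sum_{U\neq\emptyset}(-1)^{|U|+1}y[U]^2$, and $s^2$ keeps its positive terms. For two-way clustering $s^2$ is the estimator that \citet{yap2026} calls CGM2. The form $\omega^2$ is the variance of $\sum_iy_i$ under the product-weight bootstrap of \citet{owen2012}. The seminorm $\ell$ measures the largest contribution of one cluster.

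If $B$ is the matrix of intersection dummies, then $H(y)=B'\operatorname{diag}(y)B$ and $BB'=\Omega$. Hence $\kappa$ is the eigenvalue described in the introduction. Multiplying a vector by $H(y)$ takes $O(2^Kn)$ operations. Row $\{v\}$ of $H(y)$ contains every $y[U]$ with $U\ni v$, and each $y[U]$ appears in $H(y)$ at most $3^K$ times. Therefore
\begin{equation}\label{eq:order}
\ell(y)\le\kappa(y)\le\|H(y)\|_F\le3^{K/2}\omega(y).
\end{equation}

Put $\sigma^2=\E\,\omega(Z)^2$ and $\tau^2=\E\,s(Z)^2$, and assume $\sigma>0$ throughout. The inclusion--exclusion identity
\begin{equation}\label{eq:ie}
1\{e\cap e'\ne\emptyset\}=\sum_{\emptyset\ne U\subseteq e\cap e'}(-1)^{|U|+1}
\end{equation}
gives $V=\tau^2-(\sigma^2-\tau^2)$, so that
\begin{equation}\label{eq:tau}
\max\{V,\sigma^2/2\}\le\tau^2\le\sigma^2 .
\end{equation}
If all covariances are nonnegative, as in random-effects models, then also $\sigma^2\le(2^K-1)V$.

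The remaining conditions involve a number $\delta\in(0,1]$, which should be small.

\begin{assumption}[No dominant cluster]\label{a:lind}
$\|\ell(Z)\|_p\le\delta\sigma$.
\end{assumption}

This is a Lindeberg-type condition. Some such condition is needed even for independent data \citep{bahadur1956}. It restricts neither the means nor the rate of convergence, and for $K\ge2$ it does not imply asymptotic normality.

Let $\mathcal P_n(\delta)$ be the set of laws satisfying Assumptions~\ref{a:ind} and~\ref{a:lind}. Confidence sets $\CI_n$ are \emph{uniformly valid} if
\[
\liminf_n\ \inf_{P\in\mathcal P_n(\delta_n)}P\{\bar\mu\in\CI_n\}\ge1-\alpha
\qquad\text{for every sequence }\delta_n\to0 .
\]

\section{Efficiency and Impossibility}
\label{sec:limits}

This section considers balanced $G_1\times\dots\times G_K$ arrays with one observation per cell, $G=\min_kG_k\to\infty$, and residuals $\hat u=Y-\bar Y\one$. For $E\subseteq\{1,\dots,K\}$, put $n_E=\prod_{k\in E}G_k$. Let $\Pi_E$ be the projector that demeans along the dimensions in $E$ and averages along the others.

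\subsection{The shortest valid interval}

For weights $\psi_E\ge0$, let $\Sigma(\psi)=\sum_E\psi_E\Pi_E$. At two cells that share no cluster, the entry of $\Pi_E$ is $(-1)^{|E|}/n$. So $N(\mu,\Sigma(\psi))$ satisfies Assumption~\ref{a:ind} exactly when $\sum_E(-1)^{|E|}\psi_E=0$. Call such a nonzero $\psi$ \emph{admissible}, and put
\[
\psi^*=\sum_{|E|\text{ odd}}\psi_E=\sum_{|E|\text{ even}}\psi_E .
\]
Every homoskedastic Gaussian random-effects model has this form.

\begin{proposition}[Efficiency bound]\label{prop:bound}
Let $\CI_n$ be uniformly valid and let $\psi=\psi_n$ be admissible. With expectations taken under $N(\bar\mu\one,\Sigma(\psi))$ and $|\CI_n|$ denoting length,
\[
\liminf_n\ \frac{\sup_{\bar\mu\in\R}\E|\CI_n|}{2z\sqrt{\psi^*/n}}\ \ge\ 1 .
\]
\end{proposition}

For i.i.d.\ data $\psi^*/n=2^{K-1}\Var(\bar Y)$, so $2^{K-1}$ is the unavoidable variance cost of robustness there.

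The bound is the length of the ET interval. For $E\ne\emptyset$, the matrix $(1\{e_i\cap e_j\ne\emptyset\})_{ij}$ has eigenvalue $(-1)^{|E|+1}\prod_{k\notin E}(G_k-1)$ on the range of $\Pi_E$. Truncating it gives
\[
\widehat V_{\mathrm{ET}}=\sum_{|E|\text{ odd}}|\Pi_E\hat u|^2\prod_{k\notin E}(G_k-1).
\]
Under $\Sigma(\psi)$ each term is a scaled chi-square with diverging degrees of freedom, and $\widehat V_{\mathrm{ET}}/(n\psi^*)\to1$ in probability. By \eqref{eq:type} below, $|s(\hat u)^2-\widehat V_{\mathrm{ET}}|\le C\omega(\hat u)^2/G$. Thus $s^2$ is a version of ET that has a closed form in every design.

\begin{example}[Dropping the representation matters]\label{ex:three}
For exchangeable arrays it is standard to add up the $K$ one-way variance estimators \citep{ddg2021}. Let $K\ge3$, set $\psi_\emptyset=\psi_{\{1,2,3\}}=1$, and set the other weights to zero. This $\psi$ is admissible and $V=n$. The residuals sum to zero in every cluster, so all one-way estimators vanish and the resulting test always rejects.
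\end{example}

\subsection{When a conservative variance is not enough}

\begin{theorem}[No quadratic estimator is efficient and valid]\label{thm:quadratic}
Let $K=2$ and let $A_n\succeq0$ be nonrandom. Suppose $\hat u'A_n\hat u/(n\psi^*)\to1$ in probability under $N(0,\Sigma(\psi))$, for every admissible sequence $\psi$. Then there are laws $P_n\in\mathcal P_n(\delta_n)$, with $\delta_n\to0$ and equal means, such that
\[
\liminf_nP_n\Big\{n|\bar Y-\bar\mu|>z\sqrt{\hat u'A_n\hat u}\Big\}\ \ge\ \Phi(-z/\sqrt2)-\Phi(-3z/\sqrt2).
\]
The right side exceeds $0.082$ at $\alpha=0.05$ and $0.034$ at $\alpha=0.01$.
\end{theorem}

The theorem covers ET and CGM2, although both are conservative in expectation. The laws $P_n$ violate the rate conditions of \citet{yap2026}, so there is no conflict with his coverage result.

\section{Valid and Efficient Inference}
\label{sec:main}

The pattern of cluster membership is now arbitrary again.

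\subsection{The eigenvalue correction}

The main theorem is stated for a statistic $T$ and a residual vector $\hat u$, so that it also covers estimators other than the mean.

\begin{assumption}[Residuals]\label{a:res}
For some nonrandom $m\in\R^n$,
\[
\Pr\{|T-S|+\omega(\hat u-m-Z)>\delta\sigma\}\le\delta .
\]
\end{assumption}

For the mean, take $T=n(\bar Y-\bar\mu)=S$, $\hat u=Y-\bar Y\one$ and $m=\mu-\bar\mu\one$. Since $\omega(\one)^2\le2^Kn\bar n$,
\begin{equation}\label{eq:center}
\E\,\omega(\hat u-m-Z)^2=\frac{V\omega(\one)^2}{n^2}\le\frac{2^K\bar n}{n}\,\sigma^2 .
\end{equation}
Assumption~\ref{a:res} therefore holds whenever $\delta^3\ge2^K\bar n/n$.

Write $\hat s=s(\hat u)$, $\hat\omega=\omega(\hat u)$ and $\hat\kappa=\kappa(\hat u)$.

\begin{theorem}[Uniform validity]\label{thm:main}
Let $b=1/(5K+10)$. There are constants $M_0$ and $C$, depending only on $K$ and $\alpha$, such that the following hold for every $n$ under Assumptions~\ref{a:ind}--\ref{a:res}.
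\begin{enumerate}
\item[(a)] $\Pr\big\{|T|>z\hat s+M_0\,\hat\omega^{1-b}\hat\kappa^{\,b}\big\}\le\alpha+C\delta^b$.
\item[(b)] For every $M\ge1$,\quad $\Pr\big\{|T|>z\hat s+M\hat\kappa\big\}\le\alpha+C\big(\delta^b+M^{-b/2}\big)$.
\end{enumerate}
\end{theorem}

Neither test uses $\delta$, $\sigma$ or a moment bound. Part (a) has no tuning sequence, and its threshold is at most a constant multiple of $\hat\omega$. Part (b) needs no constant from the proof: any sequence $M=M_n\to\infty$ gives uniform validity.

\subsection{Normal approximation and detection}

Define
\[
\eps=\|\kappa(Z)\|_p/\sigma .
\]
The constants in the next two theorems depend only on $K$.

\begin{theorem}[Normal approximation]\label{thm:normal}
Suppose Assumption~\ref{a:ind} holds.
\begin{enumerate}
\item[(a)] The L\'evy distance between the law of $S/\sigma$ and $N(0,V/\sigma^2)$ is at most $C\eps^{1/(K+4)}$.
\item[(b)] For every $m\in\R^n$,\quad $\E\big(\tau-s(m+Z)\big)_+\le C\eps\sigma$.
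\end{enumerate}
\end{theorem}

The usual local Stein bound contains the term $V^{-3/2}\sum_i\E[|Z_i|\Delta_i^2]$, where $\Delta_i$ sums $Z$ over the observations sharing a cluster with $i$. That term does not vanish even for a square two-way array of i.i.d.\ variables. The proof of part (a) keeps the signs instead, by writing the whole remainder as a bilinear form in $H(Z)$.

The quantity $\eps$ is not observed, for two reasons. It is an expectation, and it involves $Z$ whereas the data reveal only $m+Z$. The next theorem deals with both.

\begin{theorem}[The eigenvalue cannot be hidden]\label{thm:detect}
There are $c_0,C>0$ with the following property. Suppose Assumptions~\ref{a:ind} and~\ref{a:lind} hold, $\eta\in(0,1]$, and $\delta\le c_0\eta^{3K+2}\eps^2$. Then
\[
\sup_{m\in\R^n}\Pr\big\{\kappa(m+Z)<c_0\,\eta^{3K+1}\eps^2\sigma\big\}\le C\eta^2 .
\]
\end{theorem}

Together these theorems explain Theorem~\ref{thm:main}. When $\eps$ is negligible, the normal critical value is valid. Otherwise the correction is large enough to offset the error of the approximation.

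\subsection{Length of the interval}

\begin{corollary}[Adaptation and efficiency]\label{cor:length}
Suppose $\bar n/n\to0$, and let $\hat u=Y-\bar Y\one$ and $m=\mu-\bar\mu\one$. Consider
\[
\CI_n^\star=\bar Y\pm n^{-1}\big(z\hat s+M_0\,\hat\omega^{1-b}\hat\kappa^{\,b}\big).
\]
Under Assumption~\ref{a:ind}, the following hold.
\begin{enumerate}
\item[(a)] $\CI_n^\star$ is uniformly valid.
\item[(b)] $\E|\CI_n^\star|\le C\{\sigma+\omega(m)\}/n$. With equal means and nonnegative covariances, this is at most $C\sqrt{\Var(\bar Y)}$.
\item[(c)] If $\eps\to0$, $\kappa(m)=o(\sigma)$ and $\omega(m)=O(\sigma)$, then $n|\CI_n^\star|/(2z\hat s)\to1$ in probability. These conditions hold if $\max_i\|Y_i\|_p=O(1)$, $\sum_vn_v^2=O(V)$ and $\bar n^2=o(V)$.
\item[(d)] In balanced arrays, $\CI_n^\star$ attains the bound of Proposition~\ref{prop:bound} for every admissible sequence $\psi$.
\end{enumerate}
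\end{corollary}

The cluster-size conditions in (c) are nondegeneracy conditions of the kind used by \citet{yap2025}. Here they matter only for the length of the interval.

\begin{remark}[Constants]
The exponent $b$ is not optimized, and the value of $M_0$ produced by the proof is too large for practical use. The interval from Theorem~\ref{thm:main}(b) can be computed directly. Its length exceeds the order in Corollary~\ref{cor:length}(b) by at most the factor $M_n$, which may grow arbitrarily slowly. It has no first-order cost when $M_n\hat\kappa/\hat s\to0$.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Multiway and dyadic clustering}

With one-way clustering, $\hat\kappa$ is the largest absolute cluster sum of residuals. With two-way clustering, it differs by at most $C\ell(\hat u)$ from the largest singular value of the table of cell sums (see the proof of Lemma~\ref{lem:gauss}). Cells may be empty or of unequal size. Dyadic data are the case in which $e_i$ holds the two members of the pair, and larger teams are handled in the same way.

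\subsection{Two-way clustering with serial correlation}

Consider a panel in which time shocks link different units at nearby dates, as in \citet{chs2024} and \citet{yap2026}. Suppose two groups of cells are independent whenever they share no unit and their dates are more than $L$ apart. Divide time into blocks of length at least $L$. Assign cell $(g,t)$ to unit $g$ and to each block that meets $[t-L,t]$. Cells at most $L$ periods apart then share a block, so the independence in Assumption~\ref{a:ind} holds with $K=3$. The range $L$ may grow with $n$.

Dependence of infinite range is covered if the data differ from such an array by a vector $r$ with $\sum_i|r_i|=o_p(\sigma)$. Since $\omega(r)\le2^{K/2}\sum_i|r_i|$, Assumption~\ref{a:res} absorbs the difference.

\subsection{Extension to regression}

Let $y_i=x_i'\beta+u_i$ with $\sum_i\E[x_iu_i]=0$, and let $\widehat Q=n^{-1}\sum_ix_ix_i'$ converge in probability to a nonsingular $Q$. For inference on $a'\beta$ by least squares, take
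\[
Y_i=a'Q^{-1}x_iu_i,\qquad T=na'(\hat\beta-\beta),\qquad \hat u_i=a'\widehat Q^{-1}x_i(y_i-x_i'\hat\beta).
\]
Suppose the regressors have bounded fourth moments and $\bar n/n\to0$. Suppose also that each coordinate of the score $(x_iu_i)_i$ has sum and $\omega$-seminorm of order $O_p(\sigma)$. Then $\hat\beta-\beta=O_p(\sigma/n)$, and each entry of $(x_ix_i')_i$ has $\omega$-seminorm $o_p(n)$. Hence $T-S$ and $\omega(\hat u-Y)$ are $o_p(\sigma)$, which is Assumption~\ref{a:res} for some $\delta_n\to0$.

\section{Conclusion}

Independence across clusters and the absence of a dominant cluster suffice for valid inference on an average of arbitrary means. Eigenvalue truncation gives the right first-order length, and one further eigenvalue, computed from the residuals, makes the interval uniformly valid.

Three questions remain open. The first is whether a fixed, moderate $M$ suffices in Theorem~\ref{thm:main}(b). The second is whether fewer than eight moments suffice. The third is whether the results extend to all $\psi$-dependent panels in the sense used by \citet{yap2026}, beyond those that admit the finite-range approximation above.

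\appendix

\section{Supplementary Results}
\label{app:supp}

\subsection{Labelled arrays}

The proofs apply the same inequalities to $Z$ and to polynomials in $Z$, so they need a more general notion of array. A \emph{$d$-array} is a finite family $y=(y_a)$ of vectors in a Euclidean space, each with a label $e_a\subseteq\mathcal V$ such that $1\le|e_a|\le d$. A random $d$-array is \emph{dissociated} if subfamilies whose labels have disjoint unions are independent. Define $y[U]$ and $\ell(y)$ as before, with $|y[U]|^2$ in place of $y[U]^2$. Put $\tilde y=y-\E y$ and
\[
N_j(y)^2=\sum_{|U|\ge j}|y[U]|^2,\qquad N=N_0,\qquad
\rho(y)^2=\sup_{|\nu|=1}\sum_{W\ne\emptyset}\langle\nu,y[W]\rangle^2 .
\]
By Jensen's inequality, $\|\ell(\tilde y)\|_r\le2\|\ell(y)\|_r$ for $r\ge1$.

One counting fact is used throughout: a set of at most $d$ elements is the union of at most $3^d$ ordered pairs of sets. Two constructions preserve dissociation.

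\textbf{Lifts.} Let $\mathcal U$ be a family of sets of size at most $d$. The lift of $y$ to $\mathcal U$ is the $d$-array $x_a=(y_a1\{U\subseteq e_a\})_{U\in\mathcal U}$. It satisfies $x[W]=(y[U\cup W])_{U\in\mathcal U}$.

\textbf{Products.} For a bilinear map $\beta$, give $q_{aa'}=\beta(x_a,x_{a'})$ the label $e_a\cup e_{a'}$. This defines a $2d$-array. For each $v\in W$, write $1\{v\in e_a\cup e_{a'}\}$ as the sum of the two indicators minus their product. Expanding gives
\[
q[W]=\sum_{W_1\cup W_2=W}(-1)^{|W_1\cap W_2|}\beta(x[W_1],x[W_2]),
\]
and hence
\begin{equation}\label{eq:product}
|q[W]|^2\le9^d\sum_{W_1\cup W_2=W}|\beta(x[W_1],x[W_2])|^2 .
\end{equation}

\subsection{Inequalities for dissociated arrays}

The constants in the next three lemmas depend only on $d$ and $r$. In particular, they do not depend on the dimension of the Euclidean space.

\begin{lemma}[Variances]\label{lem:var}
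Let $x$ be a dissociated $d$-array with finite fourth moments, and let $\nu$ be a fixed vector. Then
\[
\Var\langle\nu,x[\emptyset]\rangle\le|\nu|^2\,\E\rho(x)^2,\qquad
\Var\big(|\nu+x[\emptyset]|^2\big)\le C\,\E\big[\rho(x)^2\{|\nu|^2+N(x)^2\}\big].
\]
\end{lemma}

\begin{lemma}[Moments]\label{lem:mom}
Let $r\ge4$ be a power of two, and let $y$ be a dissociated $d$-array with finite $r$th moments. Then $\|N(y)\|_r\le C\big(\|N(y)\|_2+\|\ell(\tilde y)\|_r\big)$.
\end{lemma}

\begin{lemma}[Small balls]\label{lem:ball}
Let $y$ be a dissociated $d$-array with finite fourth moments, and let $\eta\in(0,1]$. If $\|\ell(\tilde y)\|_4\le\eta^{d+1}\|N(y)\|_2$, then
\[
\Pr\big\{N(y)<\tfrac12\eta^d\|N(y)\|_2\big\}\le C\eta^2 .
\]
\end{lemma}

\subsection{Functions of cluster membership}

For complex coefficients $a=(a_U)_{|U|\le K}$, let $f_a(i)=\sum_{U\subseteq e_i}a_U$. For $|W|\le K$, let $(a*a')_W=\sum_{U\cup U'=W}a_Ua'_{U'}$.

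\begin{lemma}\label{lem:alg}
The following hold, with $C$ depending only on $K$.
\begin{enumerate}
\item[(a)] $f_af_{a'}=f_{a*a'}$ and $|a*a'|\le3^{K/2}|a||a'|$.
\item[(b)] If $a_\emptyset=0$, then $\big|\sum_iy_if_a(i)^2f_w(i)\big|\le3^{K/2}\kappa(y)|a|^2|w|$ for all $y\in\R^n$ and all $w$.
\item[(c)] If $a$ is real and $a_\emptyset=0$, then $e^{\ii f_a}=f_w$ for some $w$ with $|w|\le C(1+|a|)^K$.
\end{enumerate}
\end{lemma}

\subsection{Balanced arrays}

In the setting of Section~\ref{sec:limits}, say that $U$ has \emph{type} $E$ if it consists of one cluster from each dimension in $E$. There are $n_E$ such sets, and
\begin{equation}\label{eq:type}
\sum_{U\text{ of type }E}y[U]^2=\frac n{n_E}\sum_{F\subseteq E}|\Pi_Fy|^2 .
\end{equation}

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] If $\|Z[U]\|_p\le C\sigma n_E^{-1/2}$ for all $U$ of each type $E\ne\emptyset$, then $\|\ell(Z)\|_p=O(\sigma G^{1/p-1/2})$.
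\item[(b)] Let $Z\sim N(0,\Sigma(\psi))$ with $\psi$ admissible. Then the condition in (a) holds, $\tau^2=n\psi^*\{1+O(1/G)\}$, and $\E\kappa(Z)=o(\sigma)$, all uniformly in $\psi$.
\end{enumerate}
\end{lemma}

\section{Proofs}

Unnumbered constants $C$ may change from line to line. In the proofs of Theorems~\ref{thm:main}--\ref{thm:detect}, rescale so that $\sigma=1$.

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Write $|y|_A^2=y'A_ny$. Let $R_1,R_2,D_0$ be independent centered Gaussian arrays with covariances $\Pi_{\{1\}}/n$, $\Pi_{\{2\}}/n$ and $\Pi_{\{1,2\}}/n$. The arrays $R_1$, $R_2$, $R_1+R_2$ and $R_1+R_2\pm D_0$ are distributed as the residuals of admissible models, with $n\psi^*$ equal to $1$, $1$, $2$ and $2$. By hypothesis, $|R_k|_A\to1$ and $R_1'A_nR_2\to0$ in probability. The parallelogram law then gives $|D_0|_A\to0$ in probability. Since $\E|D_0|_A^4\le3(\E|D_0|_A^2)^2$, the Paley--Zygmund inequality gives $\E|D_0|_A^2\to0$.

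Let $\xi_g,\zeta_t$ be independent standard normals, and let $P_n$ be the law of
\[
Y_{gt}=a_gc_t,\qquad a_g=\frac z{G_1}+\frac{\xi_g}{\sqrt{G_1}},\qquad c_t=\frac z{G_2}+\frac{\zeta_t}{\sqrt{G_2}}.
\]
The totals $X_1=\sum_ga_g$ and $X_2=\sum_tc_t$ are independent $N(z,1)$, and $S=X_1X_2-z^2$. We have $\sigma^2\ge V\ge1$ and $\|Z[U]\|_p=O(n_E^{-1/2})$ for $U$ of type $E$. By Lemma~\ref{lem:gauss}(a), $P_n\in\mathcal P_n(\delta_n)$ with $\delta_n\to0$.

Splitting $a$ and $c$ into their means and deviations gives $\hat u=X_2R_1+X_1R_2+D$. Here $(R_1,R_2)$ has the law above, and $D$ is centered with the covariance of $D_0$. Hence $\E|D|_A^2\to0$, and $|\hat u|_A^2=X_1^2+X_2^2+o_p(1)$.

Put $R=(X_1^2+X_2^2)^{1/2}$ and $X=(X_1+X_2)/\sqrt2\sim N(\sqrt2z,1)$. Then
\[
S+zR=X^2-\tfrac12(R-z)^2-\tfrac12z^2 .
\]
This is strictly negative whenever $|X|<z/\sqrt2$, an event of the stated probability.
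\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The proof uses Theorems~\ref{thm:normal} and~\ref{thm:detect}, which are proved next. Put $h=\min\{1,\eps^{1/(K+4)}\}$.

\emph{Step 1: Three bounds.} Outside an event of probability $\delta$, Assumption~\ref{a:res} and \eqref{eq:order} give
\[
|T|\le|S|+\delta,\qquad \hat s\ge s(m+Z)-\delta,\qquad \hat\kappa\ge\kappa(m+Z)-3^{K/2}\delta .
\]
By Theorem~\ref{thm:normal}(b) and Markov's inequality, $\Pr\{s(m+Z)<\tau-h\}\le Ch$. By Theorem~\ref{thm:normal}(a) and $V\le\tau^2$, every real $y$ satisfies $\Pr\{|S|>y\}\le2\bar\Phi((y-Ch)/\tau)+Ch$. The function $\bar\Phi$ is Lipschitz, and $2^{-1/2}\le\tau\le1$. It follows that for all $x\ge0$,
\begin{equation}\label{eq:k1}
\Pr\{|T|>z\hat s+x\}\le2\bar\Phi(z+x)+C(h+\delta),\qquad \Pr\{\hat s<1/4\}\le C(h+\delta).
\end{equation}
If $0<\eta\le h$, then $\eta^{3K+2}\eps^2\ge\eta^{5K+10}=\eta^{1/b}$. Put $c_1=c_0/(1+3^{K/2})$. Theorem~\ref{thm:detect} gives a constant $C_1$ such that
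\begin{equation}\label{eq:k2}
\Pr\{\hat\kappa<c_1\eta^{1/b}\}\le C_1\eta^2\qquad\text{if }0<\eta\le h\text{ and }\delta\le c_1\eta^{1/b}.
\end{equation}
Finally, $\E(|S|+1)^2\le4$, so for $x>0$,
\begin{equation}\label{eq:k3}
\Pr\{|T|>x\}\le4/x^2+\delta .
\end{equation}

\emph{Step 2: Part (a) for small $h$.} Let $R=\hat\omega^{1-b}\hat\kappa^b$, and let $\pi$ be the probability in (a). If $\delta>c_1h^{1/b}$, then $h\le C\delta^b$, and \eqref{eq:k1} with $x=0$ proves the claim.

Otherwise apply \eqref{eq:k2} with $\eta=h$, and use $\hat\omega\ge\hat s$. This gives $R\ge c_1^bh/4$ outside an event of probability $C(h+\delta)$. By \eqref{eq:k1},
\[
\pi\le F(h)+C\delta,\qquad F(t)=2\bar\Phi(z+M_0c_1^bt/4)+C_2t,
\]
where $C_2\ge1$ does not depend on $M_0$. Put $h_0=\alpha/(2C_2)$. The function $F$ is convex on $[0,\infty)$ and $F(0)=\alpha$. For large $M_0$ we also have $F(h_0)\le\alpha$. Hence $F\le\alpha$ on $[0,h_0]$, which settles the case $h\le h_0$.

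\emph{Step 3: Part (a) for $h>h_0$.} Fix $\eta_0\in(0,h_0]$ with $C_1\eta_0^2\le\alpha/2$. If $\delta>c_1\eta_0^{1/b}$, the claim is trivial for large $C$. Otherwise \eqref{eq:order} and \eqref{eq:k2} give
\[
R\ge3^{-K/2}\hat\kappa\ge3^{-K/2}c_1\eta_0^{1/b}
\]
with probability at least $1-\alpha/2$. By \eqref{eq:k3}, $\pi\le\alpha+\delta$ for large $M_0$. Both requirements on $M_0$ depend only on $K$ and $\alpha$.

\emph{Step 4: Part (b).} Put $\eta=\max\{M^{-b/2},(\delta/c_1)^b\}$. If $h\le\eta$, use \eqref{eq:k1} with $x=0$. If $h>\eta$, then \eqref{eq:k2} gives $M\hat\kappa\ge c_1M^{1/2}$ with probability at least $1-C_1\eta^2$. By \eqref{eq:k3}, the rejection probability is then at most $C_1\eta^2+4/(c_1^2M)+\delta\le C(\delta^b+M^{-b/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Both claims are trivial if $\eps>1$, so let $\eps\le1$. Write $\kappa=\kappa(Z)$ and $\omega=\omega(Z)$. By \eqref{eq:order}, $\|\ell(Z)\|_p\le1$. Since $\E N(Z)^2=V+1\le2$, Lemma~\ref{lem:mom} gives $\|\omega\|_p\le C$.

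\emph{Step 1: Variance estimators.} Let $x$ be the lift of $Z$ to the odd sets. For $W\ne\emptyset$, $x[W]$ is column $W$ of $H(Z)$ restricted to the odd rows. Hence $\rho(x)\le\kappa$. Also $N(x)\le3^{K/2}\omega$ and $|x[\emptyset]|=s(Z)$. Lemma~\ref{lem:var} gives
\[
\Var(s(Z)^2)\le C\,\E[\kappa^2\omega^2]\le C\eps^2 .
\]
The same argument applies to the nonempty even sets. Therefore $Q=\sum_{U\ne\emptyset}(-1)^{|U|+1}Z[U]^2$, whose mean is $V$, satisfies $\E|Q-V|\le C\eps$.

Choose a unit vector $\nu$ such that $(m[U])_{|U|\text{ odd}}$ is a multiple of $\nu$. Projecting orthogonally to $\nu$ gives
\[
s(m+Z)^2\ge s(Z)^2-\langle\nu,x[\emptyset]\rangle^2 .
\]
By Lemma~\ref{lem:var}, the last term has mean at most $\eps^2$. Thus $\E(\tau^2-s(m+Z)^2)_+\le C\eps$. Dividing by $\tau\ge2^{-1/2}$ proves (b).

\emph{Step 2: The Stein identity.} Let $\Delta_i=\sum_{j:\,e_j\cap e_i\ne\emptyset}Z_j$. By \eqref{eq:ie}, $\Delta_i=f_a(i)$, where $a_\emptyset=0$ and $a_U=(-1)^{|U|+1}Z[U]$ otherwise. Thus $|a|=\omega$ and $\sum_iZ_i\Delta_i=Q$. Each $Z_i$ is centered and independent of $S-\Delta_i$, so
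\begin{align*}
\E[Se^{\ii tS}]&=\E\Big[e^{\ii tS}\sum_iZ_i(1-e^{-\ii t\Delta_i})\Big]\\
&=\ii t\,\E[Qe^{\ii tS}]+t^2\int_0^1(1-r)\,\E\Big[e^{\ii tS}\sum_iZ_i\Delta_i^2e^{-\ii rt\Delta_i}\Big]dr .
\end{align*}
By Lemma~\ref{lem:alg}(b) and (c), the inner sum has modulus at most $C\kappa\omega^2(1+|t|\omega)^K$ for every realization. Since $p\ge K+3$, H\"older's inequality bounds the mean of this quantity by $C\eps(1+|t|)^K$. So $\phi(t)=\E e^{\ii tS}$ satisfies
\[
|\phi'(t)+Vt\phi(t)|\le C\eps|t|(1+|t|)^{K+1}.
\]
Integrating the derivative of $e^{Vt^2/2}\phi(t)$ gives
\begin{equation}\label{eq:cf}
|\phi(t)-e^{-Vt^2/2}|\le C\eps t^2(1+|t|)^{K+1}.
\end{equation}

\emph{Step 3: Smoothing.} Let $h=\eps^{1/(K+4)}$ and $X\sim N(0,V)$. Fix a smooth probability density $\chi$ supported in $[-\frac12,\frac12]$. For a bounded interval $I$, let $I^h$ be its closed $h$-neighborhood, and let $g$ be the convolution of $1_{I^{h/2}}$ with $h^{-1}\chi(\cdot/h)$. Then $1_I\le g\le1_{I^h}$, and the Fourier transforms satisfy $|\hat g(t)|\le2|\hat\chi(ht)|/|t|$. By Fourier inversion and \eqref{eq:cf},
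\[
|\E g(S)-\E g(X)|\le C\eps\int|t|(1+|t|)^{K+1}|\hat\chi(ht)|\,dt\le C\eps h^{-(K+3)}=Ch .
\]
Hence $\Pr\{S\in I\}\le\Pr\{X\in I^h\}+Ch$, and the same holds with $S$ and $X$ exchanged. Letting $I$ increase to a half-line proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detect}]
Write $H,\kappa,\omega,\ell$ for the values at $Z$. Lemma~\ref{lem:mom} gives $\|\omega\|_p\le C$, so $\eps\le C$ by \eqref{eq:order}. The hypothesis therefore implies
\begin{equation}\label{eq:small}
\delta\le Cc_0\,\eta^{2K+1}\eps .
\end{equation}

\emph{Step 1: The matrix $H^2$ as a sum over a $2K$-array.} Let $B_i=(1\{U\subseteq e_i\})_{U\ne\emptyset}$ and $x_i=Z_iB_iB_i'$, so that $x[W]=(Z[U\cup U'\cup W])_{U,U'\ne\emptyset}$. Let $q_{ij}=x_ix_j$ be the array of matrix products, with the Frobenius norm. Then $q[\emptyset]=H^2$, and
\[
\big(x[W_1]\,x[W_2]\big)_{U,U'}=(H^2)_{U\cup W_1,\;U'\cup W_2}.
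\]
By \eqref{eq:product} and counting, $N(q)\le C\|H^2\|_F$. In the same way, using the symmetry of $H^2$,
\[
\sum_{W\ni v}|q[W]|^2\le C\sum_{U\ni v}|(H^2)_{U,\cdot}|^2\le C\kappa^2\sum_{U\ni v}|H_{U,\cdot}|^2\le C\kappa^2\ell^2 .
\]
Since $\kappa^2\le\|H^2\|_F\le\kappa\|H\|_F$, we obtain
\begin{equation}\label{eq:q}
\kappa^2\le N(q)\le C\kappa\omega,\qquad \ell(q)\le C\kappa\ell .
\end{equation}

\emph{Step 2: A lower bound for $\kappa(Z)$.} By \eqref{eq:q} and H\"older's inequality, $\|\ell(\tilde q)\|_{p/2}\le C\eps\delta$. Lemma~\ref{lem:mom} with $r=p/2\ge4$ gives
\[
\eps^2\le\|N(q)\|_{p/2}\le C\big(\|N(q)\|_2+\eps\delta\big).
\]
If $c_0$ is small enough, \eqref{eq:small} now yields both $\|N(q)\|_2\ge\eps^2/C$ and $\|\ell(\tilde q)\|_4\le\eta^{2K+1}\|N(q)\|_2$. By Lemma~\ref{lem:ball}, $N(q)\ge\eta^{2K}\eps^2/C$ with probability at least $1-C\eta^2$. Also $\Pr\{\omega>1/\eta\}\le\eta^2$. By \eqref{eq:q}, there is $c_2>0$, not depending on $c_0$, such that
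\begin{equation}\label{eq:noise}
\Pr\{\kappa(Z)<t\}\le C\eta^2,\qquad\text{where }t=c_2\eta^{2K+1}\eps^2 .
\end{equation}

\emph{Step 3: Adding the means.} If $\kappa(m)\le t/2$, then \eqref{eq:noise} and the triangle inequality give $\kappa(m+Z)\ge t/2$ with probability at least $1-C\eta^2$.

Suppose instead that $\kappa(m)>t/2$. Let $a$ be a unit eigenvector of $H(m)$ whose eigenvalue has modulus $\kappa(m)$, and set $a_\emptyset=0$. Consider the dissociated $K$-array
\[
y_i=(m_i+Z_i)f_a(i)^2 .
\]
It has three properties.
\begin{itemize}
\item $\|N(y)\|_2\ge|\E y[\emptyset]|=\kappa(m)>t/2$.
\item For every $w$, $\sum_Ww_Wy[W]=\sum_iy_if_w(i)$. Taking the supremum over $|w|=1$ in Lemma~\ref{lem:alg}(b) gives $N(y)\le3^{K/2}\kappa(m+Z)$.
\item $\tilde y[W]=\sum_U(a*a)_UZ[U\cup W]$. Cauchy--Schwarz and counting give $\ell(\tilde y)\le3^K\ell$.
\end{itemize}
If $c_0\le3^{-K}c_2/2$, the hypothesis on $\delta$ gives $\|\ell(\tilde y)\|_4\le\eta^{K+1}t/2$. By Lemma~\ref{lem:ball}, $\kappa(m+Z)\ge3^{-K/2}\eta^Kt/4$ with probability at least $1-C\eta^2$. In both cases the claim follows for $c_0$ small enough.
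\end{proof}

\subsection{Proof of the Proposition}

\begin{proof}[Proof of Proposition~\ref{prop:bound}]
Define $\psi'$ by $\psi'_\emptyset=\psi^*$, $\psi'_E=\psi_E$ for odd $|E|$, and $\psi'_E=0$ otherwise. It is admissible. By Lemma~\ref{lem:gauss}, the laws $N(\mu,\Sigma(\psi'))$ belong to $\mathcal P_n(\delta_n)$ for all $\mu$ and one sequence $\delta_n\to0$. The coverage of $\CI_n$ under them is therefore at least $1-\alpha_n$, for some $\alpha_n\to\alpha$.

Draw $\mu$ from the normal law with mean $\bar\mu\one$ and covariance $\sum_{E\ne\emptyset,\,|E|\text{ even}}\psi_E\Pi_E$. Every draw has average $\bar\mu$. Under the resulting mixture, $\hat u$ has the same law as under $N(\bar\mu\one,\Sigma(\psi))$. It is independent of $\bar Y\sim N(\bar\mu,v^2)$, where $v^2=\psi^*/n$.

Let $g(x)=2\Phi(x/(2v))-1$, which is the largest $N(0,v^2)$ probability of a set of length $x$. Put $\gamma(y)=\E g(|\CI_n(y\one+\hat u)|)\in[0,1]$. Average the coverage under the mixture over $\bar\mu\in[-L,L]$, integrating in $\bar\mu$ first. Values $|\bar Y|>L$ contribute $O(v/L)$, so
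\[
1-\alpha_n\le\frac1{2L}\int_{-L}^L\gamma(y)\,dy+O(v/L).
\]
Under $N(\bar\mu\one,\Sigma(\psi))$, $\bar Y$ is again independent of $\hat u$, and its variance is at most $v^2$. So the average of $\gamma$ differs by $O(v/L)$ from the average over $\bar\mu\in[-L,L]$ of $\E g(|\CI_n|)$ under that law. Letting $L\to\infty$ and using the concavity of $g$ gives $1-\alpha_n\le g(\sup_{\bar\mu}\E|\CI_n|)$. Inverting $g$ proves the claim.
\end{proof}

\subsection{Proofs of Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
For a real dissociated array $q$ with finite variances, \eqref{eq:ie} gives
\[
\Var(q[\emptyset])=\sum_{W\ne\emptyset}(-1)^{|W|+1}\Var(q[W])\le\sum_{W\ne\emptyset}\E\,q[W]^2 .
\]
The choice $q_a=\langle\nu,x_a\rangle$ gives the first claim. For $q_{aa'}=\langle x_a,x_{a'}\rangle$, inequality \eqref{eq:product} gives
\[
\sum_{W\ne\emptyset}q[W]^2\le2\cdot9^d\sum_{W_2}\sum_{W_1\ne\emptyset}\langle x[W_1],x[W_2]\rangle^2\le2\cdot9^d\rho(x)^2N(x)^2 .
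\]
The second claim follows by expanding $|\nu+x[\emptyset]|^2$.
\end{proof}

\begin{proof}[Proof of Lemmas~\ref{lem:mom} and~\ref{lem:ball}]
Write $\lambda=\|\ell(\tilde y)\|_4$, $s_j=\|N_j(y)\|_2$ and $t_j=\|N_j(\tilde y)\|_4$. The $s_j$ are nonincreasing, $s_{d+1}=t_{d+1}=0$, and $s_j^2=N_j(\E y)^2+\E N_j(\tilde y)^2$.

\emph{Step 1: Fluctuations at level $j$ are controlled by level $j+1$.} Fix $0\le j\le d$, and let $x$ be the lift of $\tilde y$ to the sets $U$ with $j\le|U|\le d$. By counting, $N(x)\le3^{d/2}N_j(\tilde y)$.

Let $\nu=(\nu_U)$ be a unit vector. Split $\langle\nu,x[W]\rangle=\sum_U\langle\nu_U,\tilde y[U\cup W]\rangle$ according to whether $U\supseteq W$. By Cauchy--Schwarz,
\begin{align*}
\sum_{W\ne\emptyset}\Big(\sum_{U\supseteq W}\langle\nu_U,\tilde y[U]\rangle\Big)^2&\le\ell(\tilde y)^2\sum_{W\ne\emptyset}\sum_{U\supseteq W}|\nu_U|^2\le2^d\ell(\tilde y)^2,\\
\sum_{W\ne\emptyset}\Big(\sum_{U\not\supseteq W}\langle\nu_U,\tilde y[U\cup W]\rangle\Big)^2&\le\sum_W\sum_{U\not\supseteq W}|\tilde y[U\cup W]|^2\le3^dN_{j+1}(\tilde y)^2 .
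\end{align*}
The second line uses $|U\cup W|\ge j+1$. Hence $\rho(x)\le C\{\ell(\tilde y)+N_{j+1}(\tilde y)\}$. Lemma~\ref{lem:var} and H\"older's inequality give
\begin{equation}\label{eq:level}
\Var\big(N_j(y)^2\big)^{1/2}\le C(\lambda+t_{j+1})\{N_j(\E y)+t_j\}.
\end{equation}

\emph{Step 2: Fourth moments.} Applied to $\tilde y$, inequality \eqref{eq:level} gives
\[
t_j^2\le\E N_j(\tilde y)^2+C(\lambda+t_{j+1})t_j .
\]
Since $\E N_j(\tilde y)^2\le s_jt_j$, it follows that $t_j\le s_j+C(\lambda+t_{j+1})$. By downward induction on $j$,
\begin{equation}\label{eq:four}
t_j\le C(s_j+\lambda).
\end{equation}
As $N(y)\le N(\E y)+N(\tilde y)$, the case $j=0$ proves Lemma~\ref{lem:mom} for $r=4$.

\emph{Step 3: Higher moments.} Suppose Lemma~\ref{lem:mom} holds for $r$ and every $d$, and let $y$ have finite moments of order $2r$. Let $x$ be the lift of $\tilde y$ to all sets of size at most $d$, and put $q_{aa'}=x_a\otimes x_{a'}$. Then $|q[\emptyset]|=N(\tilde y)^2$. Counting and \eqref{eq:product} give
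\[
N(\tilde y)^2\le N(q)\le CN(\tilde y)^2,\qquad \ell(q)\le C\ell(\tilde y)N(\tilde y).
\]
The induction hypothesis for the $2d$-array $q$ yields
\[
\|N(\tilde y)\|_{2r}^2\le C\big(t_0^2+\|\ell(\tilde y)\|_{2r}\|N(\tilde y)\|_{2r}\big).
\]
Solving this quadratic inequality and using \eqref{eq:four} proves Lemma~\ref{lem:mom} for $2r$.

\emph{Step 4: Small balls.} We may assume $s_0>0$. Let $j$ be the smallest index with $s_{j+1}\le\eta s_j$. Then $j\le d$ and $s_j\ge\eta^ds_0$, so the hypothesis of Lemma~\ref{lem:ball} gives $\lambda\le\eta s_j$. By \eqref{eq:level} and \eqref{eq:four}, the standard deviation of $N_j(y)^2$ is at most
\[
C(\lambda+s_{j+1})(\lambda+s_j)\le C\eta s_j^2 .
\]
Its mean is $s_j^2$, so Chebyshev's inequality gives $\Pr\{N_j(y)<s_j/2\}\le C\eta^2$. Since $N(y)\ge N_j(y)$, Lemma~\ref{lem:ball} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
(a) The identity follows by expanding the product. The bound follows from Cauchy--Schwarz and counting.

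(b) Both $a$ and $a*w$ vanish at $\emptyset$, and the sum equals $\sum_{U,U'\ne\emptyset}a_U\,y[U\cup U']\,(a*w)_{U'}$. Its modulus is at most $\kappa(y)|a||a*w|$.

(c) Put $u_U=e^{\ii a_U}-1$, so that $|u_U|\le\min\{2,|a_U|\}$. Then
\[
e^{\ii f_a(i)}=\prod_{\emptyset\ne U\subseteq e_i}(1+u_U)=f_w(i),\qquad w_W=\sum_{\mathcal F}\prod_{U\in\mathcal F}u_U,
\]
where $\mathcal F$ ranges over families of distinct nonempty sets with union $W$. The number of such families is bounded in terms of $K$. Each has a subfamily of at most $K$ sets with the same union, and each remaining factor has modulus at most $2$. Hence
\[
|w_W|^2\le C\sum_{k=0}^K\ \sum_{U_1\cup\dots\cup U_k=W}|u_{U_1}|^2\cdots|u_{U_k}|^2 .
\]
Summing over $W$ gives $|w|^2\le C\sum_{k=0}^K|a|^{2k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
(a) A cluster $v$ of dimension $k$ lies in $n_E/G_k$ sets of type $E\ni k$. By Minkowski's inequality, $\|\sum_{U\ni v}Z[U]^2\|_{p/2}\le C\sigma^2/G_k$. Bounding the maximum over $v$ by a sum gives $\E\ell(Z)^p\le C\sigma^p\sum_kG_k^{1-p/2}$.

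(b) By symmetry, $\Var(Z[U])\le\sigma^2/n_E$ for $U$ of type $E$. Since $Z[U]$ is Gaussian, the condition in (a) holds. Every $\psi_F$ is at most $\psi^*$, and $\Pi_F$ has rank $\prod_{k\in F}(G_k-1)$. So \eqref{eq:type} at $y=Z$ has mean $n\psi_E+O(n\psi^*/G)$. This gives the formula for $\tau^2$, and $\sigma^2\asymp n\psi^*$ by \eqref{eq:tau}.

Split $H(Z)$ into at most $4^K$ blocks according to the types $E,F$ of its row and column indices. If $E$ and $F$ share a dimension, the block is block-diagonal in the clusters of that dimension. Each diagonal piece has Frobenius norm at most $\ell(Z)$, so the block has operator norm at most $\ell(Z)$.

If $E\cap F=\emptyset$, the block is an $n_E\times n_F$ centered Gaussian matrix whose entries have covariance matrix at most $\{n\psi^*/(n_En_F)\}I$. Adding an independent Gaussian matrix makes the entries i.i.d.\ with that variance. By Jensen's inequality this does not decrease the expected norm. A standard Gaussian $a\times a'$ matrix has expected operator norm at most $\sqrt a+\sqrt{a'}$ \citep[Theorem II.13]{davidson2001}. The block therefore has expected norm at most $2\sqrt{n\psi^*/G}$. Summing over blocks gives $\E\kappa(Z)=o(\sigma)$.
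\end{proof}

\subsection{Proof of the Corollary}

\begin{proof}[Proof of Corollary~\ref{cor:length}]
(a) Apply Theorem~\ref{thm:main}(a) with $\delta=\max\{\delta_n,(2^K\bar n/n)^{1/3}\}$.

(b) By \eqref{eq:order}, $n|\CI_n^\star|\le C\hat\omega$. By \eqref{eq:center}, $\E\hat\omega\le\omega(m)+C\sigma$. The last statement uses $\sigma^2\le(2^K-1)V$.

(c) By \eqref{eq:order} and \eqref{eq:center}, $\hat\kappa=o_p(\sigma)$ and $\hat\omega=O_p(\sigma)$. Theorem~\ref{thm:normal}(b) gives $\hat s\ge\sigma/\sqrt2-o_p(\sigma)$, and the first claim follows.

For the second claim, bound the operator norm of $H(y)$ by its largest absolute row sum:
\[
\kappa(y)\le2^K\max_v\sum_{i:\,v\in e_i}|y_i| .
\]
Hence $\E\kappa(Z)^p\le C\sum_vn_v^p\le C\bar n^{p-2}\sum_vn_v^2=o(V^{p/2})$ and $\kappa(m)\le C\bar n=o(\sqrt V)$. Also $\omega(m)^2\le C\sum_vn_v^2=O(V)$. These bounds suffice because $V\le\sigma^2$.

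(d) Here $m=0$, and the length does not depend on $\bar\mu$. By Lemma~\ref{lem:gauss}(b) and \eqref{eq:center}, $\E\hat s\le\sqrt{n\psi^*}\{1+o(1)\}$ and $\E\hat\kappa=o(\sigma)$. H\"older's inequality gives
\[
\E[\hat\omega^{1-b}\hat\kappa^b]\le(\E\hat\omega)^{1-b}(\E\hat\kappa)^b=o\big(\sqrt{n\psi^*}\big).
\]
Thus $\E|\CI_n^\star|\le2z\sqrt{\psi^*/n}\,\{1+o(1)\}$.
\end{proof}

\end{document}
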